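# A Simpler Proof for Recoverability of ℓ₁-Minimization: Are Signs Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a set of subspaces of $\mathbb{R}^n$ of codimension $q$ that has positive measure, ℓ₁-minimization corrects every error with at most $\alpha q/(1+\log(n/q))$ nonzero entries, where $\alpha>0$ is an absolute constant. Y. Zhang deduced this from the Garnaev–Gluskin inequality. This note proves it from scratch, using one orthogonal projection, one Gaussian integral and a count of sparse sign vectors. No covering argument, singular value estimate or theorem on random processes is needed. The proof gives $\alpha=1/32$, and for subspaces of dimension $p=n/2$ it replaces Zhang's bound $p/384$ by $p/36$.

## 1 Introduction

Let $p+q=n$ with $p,q\ge 1$, and let $A\in\mathbb{R}^{p\times n}$ and $B\in\mathbb{R}^{q\times n}$ be full-rank matrices with $AB^T=0$. We study the over-determined problem

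$$(O1):\qquad \min_{x\in\mathbb{R}^p}\|A^Tx-b\|_1 \tag{1}$$

together with the under-determined problem

$$(U1):\qquad \min_{y\in\mathbb{R}^n}\{\|y\|_1: By=c\}, \tag{2}$$

for data $b=A^T\hat x+h$ and $c=Bh$. The question is how many nonzero entries $h$ may have if $\hat x$ and $h$ are to be the only solutions.

Both problems are governed by the subspace $V=\operatorname{range}(A^T)=\operatorname{null}(B)$. The feasible set of (U1) is $h+V$, and $x\mapsto b-A^Tx$ is a bijection from $\mathbb{R}^p$ onto $h+V$ that sends $\hat x$ to $h$. Hence $\hat x$ and $h$ are the unique solutions exactly when

$$\|h+v\|_1>\|h\|_1\quad\text{for all nonzero } v\in V. \tag{3}$$

Zhang [21] gave a short derivation of (3), for suitable $V$ and all sufficiently sparse $h$, from theorems of Garnaev and Gluskin [12] and Kashin [17]. Those theorems carry the difficulty. We give a complete argument that uses neither of them.

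### 1.1 Notations

A partition $(S,Z)$ consists of a set $S\subset\{1,\dots,n\}$ and its complement $Z$. We write $S(v)$ for the support of $v\in\mathbb{R}^n$, and $v_S\in\mathbb{R}^n$ for the vector that equals $v$ on $S$ and zero elsewhere.

A *$k$-sign vector* has $k$ entries in $\{-1,+1\}$ and all other entries zero. Two such vectors are *disjoint* if their supports are. The *sign vector of $v$ on $S$* has entries $\operatorname{sign}(v_i)$ on $S$ and zero elsewhere, with the convention $\operatorname{sign}(0)=1$.

A vector or matrix is *Gaussian* if its entries are independent $N(0,1)$ variables. Logarithms without a subscript are natural.

## 2 A Recoverability Result

The following is Theorem 1 of [21], with explicit constants.

**Theorem 1.** *Let $1\le p<n$ and $q=n-p$. The Grassmannian of $p$-dimensional subspaces of $\mathbb{R}^n$ contains a set of positive measure such that, if $\operatorname{range}(A^T)=\operatorname{null}(B)$ belongs to it, then $\hat x$ and $h$ are the unique solutions of (O1) and (U1) for every $\hat x$ and every $h$ with*

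$$|S(h)|\le \frac{q}{32\,(1+\log(n/q))}. \tag{4}$$

*If $n=2p$, the same holds for every $h$ with*

$$|S(h)|\le \frac{p}{36}. \tag{5}$$

In the notation of [21], where $\phi(t)=t/(1-\log t)$, the right-hand side of (4) is $\alpha\,\phi(q/n)\,n$ with $\alpha=1/32$. That report leaves $\alpha$ unspecified and has $p/384$ in (5). Our concern is the proof rather than the constants, since better asymptotic constants are known from Donoho's face counts of random polytopes [9].

The shortest proofs we know of bounds of this order follow one of three routes.

- **Restricted isometries.** Baraniuk, Davenport, DeVore and Wakin [4] combine a concentration inequality, a covering of the sphere, and an approximation step from the covering to all sparse vectors. A separate theorem [8, 6] then derives recovery from restricted isometry.
- **Escape through a mesh.** Rudelson and Vershynin [19] embed the bad directions in a simpler set, estimate its Gaussian width, and invoke Gordon's theorem [13]. The recent text [3, §15.2.1] also takes this route.
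- **Small-ball estimates.** Mendelson's lower bound for empirical processes can replace Gordon's theorem, while the width estimate remains; see [16, §II].

Other direct analyses of the null space appear in [20, 2].

Each of the three routes bounds $\|Gv\|_2$ from below, for a random matrix $G$, uniformly over a continuum of vectors $v$. We dispense with that step. Linear algebra reduces the problem to finitely many scalar inequalities, each of which is handled by a one-line computation. The outcome is the following estimate, which takes the place of the Garnaev–Gluskin inequality.

**Proposition 1.** *Let $G\in\mathbb{R}^{q\times n}$ be Gaussian and let $1\le k\le n/2$ be an integer. With probability strictly greater than $1-(7n/k)^{2k}\,2^{-q/2}$, the subspace $V=\operatorname{null}(G)$ satisfies*

$$\|v_S\|_1<\|v_Z\|_1\quad\text{for all nonzero } v\in V \text{ and all partitions } (S,Z) \text{ with } |S|\le k. \tag{6}$$

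Condition (6) is the standard null space property, called strict $k$-balancedness in [21]. The next section proves the proposition and then the theorem.

## 3 A Simpler Proof

Fix an integer $1\le k\le n/2$ and a matrix $G\in\mathbb{R}^{q\times n}$. For a $k$-sign vector $u$, define

$$D_u=\{d\in\mathbb{R}^n:\ S(d)\subset S(u),\ \langle d,u\rangle=0\},$$

a subspace of dimension $k-1$. Let $r_u$ be the orthogonal projection of $Gu$ onto $(GD_u)^\perp$.

**Lemma 1.** *The subspace $V=\operatorname{null}(G)$ satisfies (6) if, for every pair of disjoint $k$-sign vectors $u$ and $w$,*

$$\langle r_u,Gw\rangle<\|r_u\|_2^2. \tag{7}$$

*Proof.* Suppose that a nonzero $v\in V$ violates (6). We may take $S$ to index $k$ entries of $v$ of largest magnitude, and scale $v$ so that $\|v_S\|_1=k$. Then

$$\|v_Z\|_\infty\le 1,\qquad \|v_Z\|_1\le k.$$

Let $u$ be the sign vector of $v$ on $S$, and put $z=G^Tr_u$. Since $\langle v_S-u,u\rangle=k-k=0$, we have $v_S-u\in D_u$. Together with $Gv=0$, this gives

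$$\|r_u\|_2^2=\langle r_u,Gu\rangle=\langle r_u,Gv_S\rangle=-\langle r_u,Gv_Z\rangle\le\sum_{i\in Z}|z_i||v_i|.$$

Let $T\subset Z$ index the $k$ largest of the numbers $|z_i|$, $i\in Z$. Let $t$ be the smallest of these $k$ numbers, and let $w$ be the sign vector of $z$ on $T$. Then

$$\sum_{i\in Z}|z_i||v_i|\le t\|v_Z\|_1+\sum_{i\in T}(|z_i|-t)\le\sum_{i\in T}|z_i|=\langle r_u,Gw\rangle.$$

Thus the pair $u,w$ violates (7). □

**Lemma 2.** *If $G$ is Gaussian, then a fixed pair of disjoint $k$-sign vectors $u,w$ violates (7) with probability at most $2^{-(q-k+1)/2}$.*

*Proof.* The vectors $u$, $w$ and the subspace $D_u$ are mutually orthogonal. Hence $Gu/\sqrt k$ and $Gw/\sqrt k$ are Gaussian vectors, and these two vectors and the restriction of $G$ to $D_u$ are mutually independent.

Condition on that restriction. This fixes the space $(GD_u)^\perp$, whose dimension is $m\ge q-k+1$. In an orthonormal basis of this space, the projections of $Gu/\sqrt k$ and $Gw/\sqrt k$ are independent Gaussian vectors $g,g'\in\mathbb{R}^m$, and (7) reads $\langle g,g'\rangle<\|g\|_2^2$. By Markov's inequality, integrating first in $g'$,

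$$\mathbb{P}\big(\langle g,g'\rangle\ge\|g\|_2^2\big)\le\mathbb{E}\,e^{\langle g,g'\rangle-\|g\|_2^2}=\mathbb{E}\,e^{-\|g\|_2^2/2}=2^{-m/2}. \tag{8}$$

□

*Proof of Proposition 1.* The number of $k$-sign vectors is $2^k\binom nk\le(2en/k)^k$. By the two lemmas, (6) fails with probability at most

$$(2en/k)^{2k}\,2^{-(q-k+1)/2}<(7n/k)^{2k}\,2^{-q/2},$$

where we used $2^{5/4}e<7$. □

*Proof of Theorem 1.* Let $\kappa$ be the right-hand side of (5) if $n=2p$, and that of (4) otherwise. (When $n=2p$, (5) is the larger of the two bounds.) Put $k=\lfloor\kappa\rfloor$, so that $k\le n/2$. If $k=0$, then $h=0$ and every subspace satisfies (3). Assume therefore that $k\ge1$.

As in [21], condition (6) implies (3) whenever $|S(h)|\le k$. Indeed, with $S=S(h)$ and $0\ne v\in V$,

$$\|h+v\|_1\ge\|h\|_1-\|v_S\|_1+\|v_Z\|_1>\|h\|_1 .$$

The $p$-dimensional subspaces satisfying (6) are those that miss a certain compact set of unit vectors, so they form an open set. The null space of a Gaussian $G$ has dimension $p$ almost surely, and by rotation invariance it is uniformly distributed on the Grassmannian. By Proposition 1, our open set has positive measure provided that

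$$4k\log_2(7n/k)\le q. \tag{9}$$

The left-hand side increases with $k$ on $(0,n]$, so it suffices to check (9) with $\kappa$ in place of $k$.

For (5), we have $7n/\kappa=504<2^9$, so the left-hand side is at most $36\kappa=q$.

For (4), put $L=1+\log(n/q)\ge1$. Since $L\le e^{L-1}$,

$$7n/\kappa=224\,L\,e^{L-1}\le 224\,e^{2(L-1)}\le 2^{8L},$$

so the left-hand side is at most $32L\kappa=q$. □

## 4 The Condition in Different Spaces

The proof is complete, and nothing in it depends on this section. Here we read condition (7) in the three spaces considered in [21], in order to identify the ideas taken from earlier work.

**In the null space.** The last step of Lemma 1 expresses the familiar fact that a vector with ℓ∞-norm at most $1$ and ℓ₁-norm at most $k$ is a convex combination of $k$-sign vectors. Rudelson and Vershynin apply this fact to the tail of a bad direction in [19, Lemma 4.3]. See also Juditsky and Nemirovski [15], and a refinement by Cai and A. Zhang [6]. In Lemma 1 the projection also turns the head $v_S$ into a single sign vector. This is why no covering is needed.

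**In the row space.** If $r_u\neq0$, the vector $\zeta=k\,G^Tr_u/\|r_u\|_2^2$ agrees with $u$ on $S(u)$. It is the least-squares dual certificate of Fuchs [11], whose sufficient condition asks that *every* entry of $\zeta$ outside $S(u)$ have magnitude below $1$. Ayaz and Rauhut [1] and Candès and Recht [7] verify that condition for one fixed signal. They use, as we do, the independence of the columns inside and outside the support.

Condition (7) asks only that the *average of the $k$ largest* of these magnitudes be below $1$, but asks it for all $u$. The difference matters. For a single entry of $\zeta$, the method of (8) gives the bound $2(1+1/k)^{-m/2}$, and a union bound over all $u$ would then call for $q$ of order $k^2\log(n/k)$. Averaging over $k$ entries removes the extra factor $k$.

**In the column space.** The point $r_u/k$ is the point nearest the origin in the affine hull of the $k$ signed columns selected by $u$. Condition (7) says that the hyperplane through this point with normal $r_u$ has the centroid of any $k$ other columns, with any signs, strictly on the side of the origin.

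Separating a point $a$ from points $a'$ by the test $\langle a,a'\rangle<\|a\|_2^2$ is the idea behind Elekes's volume bound [10]. Bárány and Füredi [5] carried out a related study of the vertices and neighborliness of random polytopes in a ball. The same test is known as Fisher separability, and the probability in (8) is studied under that name by Grechuk, Gorban and Tyukin [14].

We claim none of these ingredients. What we have not found in the literature is Lemma 1, which says that the averaged condition suffices for all sparse signals at once, or the resulting proof of Theorem 1.

## 5 Concluding Remarks

Recoverability is a statement about the ℓ₁-norm alone, and the argument above never estimates the Euclidean norm of a null vector. It therefore bypasses the Garnaev–Gluskin inequality and does not reprove it. Comparing pairs of sign vectors is enough for the full logarithmic bound in all dimensions. Like the earlier proofs, this one gives no explicit subspace.
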